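\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm, algorithmic, hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Adv}{\textsc{Adv}}
\newcommand{\Rob}{\textsc{Rob}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rT}{\mathsf{T}}
\newcommand{\rP}{\mathsf{P}}
\newcommand{\rW}{\mathsf{W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Price of Limited Memory in\\ Smoothed Online Optimization with Unreliable Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{\textit{Keywords ---}} online algorithms, algorithms with predictions, memoryless algorithms, lower bounds

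\begin{abstract}
We determine how well an algorithm with little or no memory can use untrusted predictions in smoothed online optimization. For convex costs on the line, Rutten, Christianson, Mukherjee and Wierman gave a memoryless algorithm that is $(1+\delta)$-consistent and $(1+3/\delta+2/\delta^2)$-robust, against a lower bound of $1/(2\delta)$. We prove that their upper bound is exactly optimal for every $\delta\in(0,2]$ among all memoryless algorithms, including randomized ones facing an oblivious adversary. With memory, robustness $\mathcal{O}(1/\delta)$ is possible. For $\alpha$-polyhedral costs in normed spaces, the same authors showed that robust, deterministic, invariant memoryless algorithms have consistency $\Omega(\alpha^{-1/2})$. We show that randomization lowers this barrier exponentially: a robust memoryless algorithm has consistency $2\ln(1/\alpha)+8$, even for non-convex costs. The logarithm is necessary, and the constant $2$ is optimal among invariant algorithms. Finally, with $m\ge2$ memory states, the best ratio to the cost of the predictions is $1+\Theta(1/m)$ for robust invariant randomized algorithms, while for deterministic algorithms it equals $2/\alpha$ for every finite $m$.
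\end{abstract}

\section{Introduction}

In smoothed online optimization, an algorithm moves through a normed space $(X,\|\cdot\|)$. In round $t$ it sees a hitting cost $f_t:X\to[0,\infty]$ and an untrusted prediction $p_t\in X$. It then chooses $x_t$ and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. The algorithm should be \emph{consistent}, meaning nearly optimal when the predictions are perfect, and \emph{robust}, meaning competitive whatever the predictions are.

The usual way to obtain both properties is to record how much the predictions have cost so far and compare this with a baseline \cite{ACEPS,RCMW,CHW,CSW}. By contrast, many standard algorithms without predictions keep no record at all. Rutten, Christianson, Mukherjee and Wierman \cite{RCMW} asked whether such memoryless algorithms can use predictions, and gave two partial answers.

For convex costs on the line they can. Adaptive Online Balanced Descent (AOBD) is $(1+\delta)$-consistent and $(1+3/\delta+2/\delta^2)$-robust, and robustness $1/(2\delta)$ is necessary \cite[Theorems 3.9 and 3.10]{RCMW}. Whether the quadratic term is needed was left open. For $\alpha$-polyhedral costs in the plane the answer was negative. A robust, deterministic, memoryless algorithm that is invariant under scalings and rotations has consistency $\Omega(\alpha^{-1/2})$ \cite[Theorem 3.8]{RCMW}, from which the authors concluded that predictions are useless without memory. Later work improved the trade-offs for algorithms with unrestricted memory, but to our knowledge neither memoryless bound has been improved.

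\medskip
\noindent\textbf{Main contributions.}
We make three contributions.

\emph{First,} we show that the guarantee of AOBD cannot be improved at all. Every $(1+\delta)$-consistent memoryless algorithm for convex costs on the line has robustness at least
\[
1+\frac3\delta+\frac2{\delta^2}
\]
(Theorem~\ref{thm:line}). The bound needs no invariance assumption, and it holds for randomized algorithms on inputs fixed in advance. With memory, robustness $6/\delta$ is attainable (Proposition~\ref{prop:memory}). Thus the gap in \cite{RCMW} is the price of being memoryless.

\emph{Second,} we show that the negative answer for $\alpha$-polyhedral costs depends on determinism. We construct a randomized memoryless algorithm with consistency $2\ln(1/\alpha)+8$ and robustness $\mathcal{O}(\alpha^{-1}\log^2(1/\alpha))$, in every normed space and without convexity (Theorem~\ref{thm:tripod}). We also prove a matching lower bound. Finite robustness forces consistency $(2-o(1))\ln(1/\alpha)$ for invariant memoryless algorithms, and $(1-o(1))\ln(1/\alpha)$ for arbitrary memoryless algorithms in $\ell_1$ (Theorem~\ref{thm:log}).

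\emph{Third,} we measure the value of each further bit. With randomization, one bit makes the consistency independent of $\alpha$. For an invariant robust algorithm to stay within a factor $1+\delta$ of the cost of the predictions, $\log_2(1/\delta)\pm\mathcal{O}(1)$ bits are necessary and sufficient (Theorem~\ref{thm:states}). Without randomization, no finite number of bits improves on the factor $2/\alpha$ that one gets by ignoring the predictions (Proposition~\ref{prop:det}).

\section{Model Description}

We use the model of \cite{RCMW}. An instance consists of an arbitrary starting point $x_0\in X$ and a finite sequence of \emph{rounds} $(f_t,p_t)$. We consider two classes of hitting costs.
\begin{itemize}
\item In the \emph{one-dimensional convex} setting, $X=\R$, and each $f_t:\R\to[0,\infty]$ is convex, lower semicontinuous and attains a finite minimum.
\item In the \emph{$\alpha$-polyhedral} setting, each $f_t$ has a minimizer $v_t$ of finite value with $f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|$ for all $x$. Convexity is not assumed. We take $0<\alpha\le1$ and write $L=\ln(1/\alpha)$.
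\end{itemize}
Let $\Alg$ be the expected total cost of the algorithm and $\Opt$ the offline optimum. Let $\Adv$ and $\Rob$ be the costs of the trajectories $(p_t)$ and $(v_t)$, where $p_0=v_0=x_0$. Instances are fixed before the algorithm draws its random bits. In the $\alpha$-polyhedral setting it is known \cite{ZJLY,RCMW} that
\begin{equation}\label{eq:rob}
\Rob\le\frac2\alpha\,\Opt .
\end{equation}

\subsection{Defining Consistency and Robustness}

\begin{definition}
An algorithm is \textbf{$\zeta$-robust} if $\Alg\le\zeta\,\Opt$ on all instances, and \textbf{robust} if this holds for some $\zeta<\infty$. It is \textbf{$c$-consistent} if $\Alg\le c\,\Opt$ whenever the predictions form an optimal trajectory. It is \textbf{strongly $c$-consistent} if $\Alg\le c\,\Adv$ on all instances.
\end{definition}

Consistency and robustness are the notions of \cite{RCMW}. Strong consistency is the notion of \cite{CHW,CSW}, and it implies consistency. All of our algorithms are strongly consistent. Our lower bounds for memoryless algorithms assume only consistency, while those for finite memory assume strong consistency.

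\subsection{Defining Memory}

\begin{definition}
An \textbf{$m$-state algorithm} keeps a state $\sigma_t$ in a set of size $m$. The initial state has a fixed distribution. In each round, $(x_t,\sigma_t)$ is drawn with fresh randomness from a distribution that depends only on $(x_{t-1},\sigma_{t-1},f_t,p_t)$, measurably in $x_{t-1}$. The algorithm is \textbf{memoryless} if $m=1$.
\end{definition}

An algorithm is \emph{translation-invariant} if translating $x_{t-1}$, $p_t$ and $f_t$ translates $x_t$ and does not affect $\sigma_t$. It is \emph{scale-invariant} if the same holds for the maps $x\mapsto\lambda x$ with $\lambda>0$, under which $f$ becomes $\lambda f(\cdot/\lambda)$. It is \emph{invariant} if it has both properties. We assume these properties only where stated.

\subsection{Warmup: Finite Memory Without Randomization}

Our $\alpha$-polyhedral lower bounds use the two-point costs of \cite{RCMW}. The round $\rT(v,p)$ has prediction $p$, and its hitting cost is $\alpha\|x-v\|$ for $x\in\{v,p\}$ and $\infty$ elsewhere. In particular, $\rT(p,p)$ forces a move to $p$.

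\begin{proposition}\label{prop:det}
Consider $\alpha$-polyhedral costs in any nonzero normed space, and let $c<2/\alpha$. No robust deterministic algorithm with finitely many states is strongly $c$-consistent. No robust deterministic memoryless algorithm is $c$-consistent.
\end{proposition}

By \eqref{eq:rob}, playing the minimizers attains $c=2/\alpha$, so the bound is exact. The proof is in Appendix~\ref{app:det}.

\section{Main Results}

\subsection{The Exact Memoryless Trade-off in One Dimension}

\begin{theorem}\label{thm:line}
Fix $\delta>0$. In the one-dimensional convex setting, let $\mathcal A$ be a $\zeta$-robust algorithm that is either
\begin{enumerate}
\item[(a)] memoryless, possibly randomized, and $(1+\delta)$-consistent; or
\item[(b)] deterministic, translation-invariant and strongly $(1+\delta)$-consistent, with finitely many states.
\end{enumerate}
Then
\[
\zeta\ge1+\frac3\delta+\frac2{\delta^2}.
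\]
For every $\delta\in(0,2]$, AOBD belongs to both classes and attains equality.
\end{theorem}

The upper bound is due to \cite{RCMW}. Their pseudocode first passes the predictions through a filter that refers to the previous round. We omit this filter, which makes the algorithm memoryless in the strict sense and preserves both guarantees.

At $\delta=2$ the bound equals $3$. Since a $3$-robust algorithm is $3$-consistent, no memoryless algorithm has robustness below $3$. Hence the theorem describes the entire frontier.

The hard instance has two phases. First, a shallow cost function and a distant prediction draw the algorithm to the right. Consistency forces it to move about $1/\delta$ times the cost of staying put. Then the costs favor a return, but the predictions say to stay. A memoryless algorithm must treat each such round as the start of an instance with perfect predictions, so it pays about $2/\delta$ per unit of distance recovered.

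The difficulty lies in the second phase. Telling the algorithm to stay requires knowing where it is, and the adversary knows only the distribution of its position. We therefore sweep a wall through this distribution from right to left. If little mass is next to the wall, advancing the wall loses almost nothing. Otherwise, at some scale, almost all of the nearby mass is very close to the wall. A cost function placed at that scale acts as if the position were known. The proof is in Appendix~\ref{app:line}.

To show that the quadratic term is caused by the lack of memory, we include a short construction in Appendix~\ref{app:memory}. It matches the general lower bound $1/(2\delta)$ of \cite{RCMW} up to a constant.

\begin{proposition}\label{prop:memory}
For $\delta\in(0,1]$, there is a deterministic algorithm with unrestricted memory for the one-dimensional convex setting that is strongly $(1+\delta)$-consistent and $(6/\delta)$-robust.
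\end{proposition}

\subsection{A Memoryless Algorithm That Benefits from Predictions}

We turn to $\alpha$-polyhedral costs. In a given round write $x=x_{t-1}$, $p=p_t$, $v=v_t$ and $f=f_t$. By the triangle inequality, there are unique numbers $\ell,a,b\ge0$ such that
\begin{equation}\label{eq:tripod}
\|x-v\|=\ell+a,\qquad \|x-p\|=\ell+b,\qquad D:=\|p-v\|=a+b .
\end{equation}
These are the leg lengths of a tripod with ends $x$, $v$ and $p$. We also put
\begin{equation}\label{eq:h}
h:=f(p)-f(v)\ge\alpha D .
\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Compute $a,b,D,h$ from \eqref{eq:tripod} and \eqref{eq:h}. If $D=0$, play $v_t$ and end the round.
\STATE $s\leftarrow ab/D$ and $u\leftarrow\min\{a,\ \eps s+h\}$
\STATE Play $v_t$ with probability $(b+u)/D$, and otherwise play $p_t$.
\ENDFOR
\end{algorithmic}
\caption{Tripod Switching, with parameter $\eps\in(0,1]$}
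\label{alg:tripod}
\end{algorithm}

\begin{theorem}\label{thm:tripod}
Fix $\tau\in(0,1]$ and let $\eps=\tau/(3(L+2))$. In every normed space, Algorithm~\ref{alg:tripod} is strongly $c$-consistent and $\zeta$-robust with
\[
c=(2+\tau)(L+2)+3,\qquad \zeta=\frac{14(L+2)}{\tau\alpha}.
\]
In particular, $\tau=1/(L+2)$ gives $c=2\ln(1/\alpha)+8$.
\end{theorem}

The algorithm is memoryless and commutes with scalings and all isometries. It therefore has every property assumed in the $\Omega(\alpha^{-1/2})$ lower bound of \cite{RCMW} except determinism.

The improvement also requires the predictions, as the example of Friedman and Linial \cite{FL} shows. Start at the origin in dimension $d=\lfloor1/\alpha\rfloor$, and fix one more coordinate to a random sign in each of $d$ rounds. On the feasible subspace charge $\alpha\|x-v_t\|$, where $v_t$ is zero in the free coordinates. Without predictions, any algorithm pays at least $d$ in expectation, while $\Opt\le2\sqrt d$ in $\ell_2$ and $\Opt\le2$ in $\ell_\infty$. The latter bound also shows that the robustness in Theorem~\ref{thm:tripod} is optimal up to logarithmic factors.

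To see where the logarithm comes from, set $u=0$ and suppose that the algorithm lies between $v$ and $p$ on a line. Its position is then a martingale. If $p$ stays fixed while $v$ moves away, each doubling of $D$ costs the algorithm the same amount in expectation. After about $\log(1/\alpha)$ doublings, the hitting cost of $p$ pays for the rest. Appendix~\ref{app:tripod} turns this into a potential argument that is valid in any norm.

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:log}
Let $\mathcal A$ be a robust, $c$-consistent, possibly randomized memoryless algorithm for $\alpha$-polyhedral costs. As $\alpha\to0$:
\begin{enumerate}
\item[(a)] If $X=\R$ and $\mathcal A$ is invariant, then $c\ge2L-4\ln L-\mathcal O(1)$.
\item[(b)] If $X=\R$ and $\mathcal A$ is translation-invariant, then $c\ge L-\ln L-\mathcal O(1)$.
\item[(c)] If $X=\ell_1$, then $c\ge L-\ln L-\mathcal O(1)$, with no invariance assumption.
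\end{enumerate}
The implied constants are absolute. In particular, they do not depend on the robustness of $\mathcal A$.
\end{theorem}

This is a threshold: below it, no finite robustness is possible. The reason is that a memoryless algorithm standing between $v_t$ and $p_t$ cannot tell which of the two it has been following. Robustness requires it to abandon a runaway prediction at least as fast as the martingale does. It must then follow a runaway minimizer at least as persistently as the martingale does. The proof is in Appendix~\ref{app:log}.

\subsection{Using Memory Frugally}

One bit removes this ambiguity. Algorithm~\ref{alg:countdown} uses a state $\mathsf V$ while it follows the minimizers, and a counter in $\{1,\dots,2k-1\}$ while it follows the predictions. It is invariant and has $2k$ states.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Start in state $\mathsf V$. In each round, compute $a,b,D,h$ from \eqref{eq:tripod} and \eqref{eq:h}, and proceed as follows.
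\IF{the state is $\mathsf V$}
\STATE $\rho\leftarrow\min\{1,(k+1)a/(D+h)\}$, with $\rho=0$ if $a=0$ or $h=\infty$
\STATE With probability $\rho$, play $p_t$ and draw the state uniformly from $\{k,\dots,2k-1\}$.
\STATE Otherwise play $v_t$ and remain in state $\mathsf V$.
\ELSE
\STATE Let $j$ be the state. Draw $N\sim\mathrm{Poisson}(4(b+h)/a)$, with $N=2k$ if $a=0$ or $h=\infty$.
\STATE If $N<j$, play $p_t$ and enter state $j-N$. Otherwise play $v_t$ and enter state $\mathsf V$.
\ENDIF
\end{algorithmic}
\caption{Countdown Switching, with integer parameter $k\ge1$}
\label{alg:countdown}
\end{algorithm}

\begin{theorem}\label{thm:states}
Consider $\alpha$-polyhedral costs.
\begin{enumerate}
\item[(a)] In every normed space, Algorithm~\ref{alg:countdown} is strongly $(1+18/k)$-consistent and $\frac2\alpha(1+(k+1)4^k)$-robust.
\item[(b)] Let $X=\R$ and $\alpha\le1/2$. If an invariant, possibly randomized $m$-state algorithm is robust and strongly $(1+\delta)$-consistent, then $m\ge1/(8\delta)$.
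\end{enumerate}
\end{theorem}

Hence, for $m\ge2$ and $\alpha\le1/2$, the best strong consistency of a robust invariant $m$-state algorithm lies between $1+1/(8m)$ and $1+54/m$. The proof is in Appendix~\ref{app:states}.

\section{Related Work}

\noindent\textbf{Online Optimization without Predictions.}
For convex costs on the line, Bansal et al.~\cite{BGKPSS} gave a $2$-competitive algorithm, which is optimal \cite{AS}. They also showed that $3$ is the best ratio for deterministic memoryless algorithms. Their reduction from randomized to deterministic algorithms plays the mean position. This requires remembering a distribution, so it does not apply to Theorem~\ref{thm:line}(a). The proof of Proposition~\ref{prop:memory} combines their idea of playing a mean with a decomposition into two-state problems, as used for server provisioning by Lu et al.~\cite{LCA}. The bound \eqref{eq:rob} is due to Zhang et al.~\cite{ZJLY}; see \cite{ZHJL} for recent lower bounds.

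\medskip
\noindent\textbf{Online Algorithms with Untrusted Predictions.}
Consistency and robustness were formalized by Lykouris and Vassilvitskii \cite{LV}, and Antoniadis et al.~\cite{ACEPS} studied action predictions for metrical task systems. The closest work to ours is \cite{RCMW}. Christianson, Handina and Wierman \cite{CHW} gave a robust deterministic switching algorithm with consistency close to $3$, and better bounds for convex costs. Christianson, Shen and Wierman \cite{CSW} gave the randomized algorithm DART, which is within $1+\delta$ of the predictions and within $2^{\mathcal O(1/\delta)}$ of a baseline on any metrical task system. They showed that the exponential loss is necessary in general and obtained polynomial trade-offs in special cases. Ali \cite{Ali} recently determined the constant in the exponent for an abstract version of this combination problem. These algorithms maintain real-valued records of the past. The order of the trade-off in Theorem~\ref{thm:states}(a) is that of DART. What is new there is that $\Theta(1/\delta)$ states suffice and are needed.

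\medskip
\noindent\textbf{Memory versus Randomization.}
Raghavan and Snir \cite{RS} studied randomization as a substitute for memory in online algorithms. With $u=0$, Algorithm~\ref{alg:tripod} chooses a leg of the tripod with probability inversely proportional to its length, as does the two-server algorithm Random Slack (see \cite{LO}). Our potential is modeled on the function $x\log x$ from Doob's maximal inequality.

\section{Concluding Remarks}

The two memoryless results of \cite{RCMW} respond to randomization in opposite ways. The one-dimensional guarantee remains exactly optimal, while the barrier for $\alpha$-polyhedral costs drops from polynomial to logarithmic. Several questions remain. Our $\alpha$-polyhedral lower bounds use non-convex costs, and we do not know whether the logarithm is necessary for convex costs in Euclidean space. We also do not know whether invariance can be removed from Theorem~\ref{thm:states}(b), or whether randomization and finite memory together can beat AOBD.

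\appendix

\section{Proof of Proposition \ref{prop:det}}\label{app:det}

Let $x_0=0$ and fix a unit vector $e$. For a positive integer $d$, repeat the round $\rT(de,0)$. Staying at $0$ costs $\alpha d$ per round and $\Opt\le d$, so a robust algorithm eventually moves to $de$. Let $k_d$ be the number of rounds before this move, and let $\sigma(d)$ be the state just before it.

Some state equals $\sigma(d)$ for infinitely many $d$. Fix one such $d$, and let $d'$ be another. Play $k_d$ rounds $\rT(de,0)$, then $\rT(d'e,0)$, and then $\rT(0,0)$. The algorithm moves to $d'e$ and back, so $\Alg\ge2d'$, while $\Adv=\alpha(k_dd+d')$. Letting $d'\to\infty$ proves the first claim. For a memoryless algorithm we have $k_d=0$, and then the predictions are optimal because $\alpha\le2$. \qed

\section{Proof of Theorem \ref{thm:line}}\label{app:line}

Write $c=1+\delta$ and fix $0<\eps<\min\{1,1/\delta\}$. We use two kinds of rounds.
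\begin{itemize}
\item $\rP(b)$ has hitting cost $\eps|y-b|$ and prediction $b$.
\item $\rW(a,p,s)$, for $a\le p\le s$, has prediction $p$ and hitting cost $\eps(y-a)^+$ for $y\le s$ and $\infty$ for $y>s$.
\end{itemize}
On $n\ge1/\eps$ copies of $\rP(b)$ started from $x$, the predictions are optimal. Indeed, a trajectory whose least distance to $b$ during these rounds is $r$ pays at least $|x-b|-r+n\eps r\ge|x-b|$.

\subsection{The Lower Bound for Randomized Memoryless Algorithms}

Let $H(x,b)$ be the expected total cost of $\mathcal A$ on infinitely many copies of $\rP(b)$, started from $x$. By consistency, $|x-b|\le H(x,b)\le c|x-b|$. Define
\[
\kappa=\inf_{x<b}\frac{H(x,b)}{b-x}\in[1,c],\qquad K^*=1-\eps+\frac{1+\kappa-\eps}{\delta}>1 .
\]
The first lemma finds a round in which the algorithm moves quickly to the right.

\begin{lemma}\label{lem:push}
For every $\kappa'>\kappa$ there are $x<b$ with the following property. Let $Y$ be the response to $\rP(b)$ from $x$, and put $d=\E(\min\{Y,b\}-x)^+$ and $F=\eps\,\E|Y-b|$. Then
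\[
d>0,\qquad F\le(\kappa'-1)d,\qquad \eps(b-x)\le F+\eps d .
\]
\end{lemma}

\begin{proof}
For all $x<b$ we have $d\ge(b-x)-\E(b-Y)^+$, which gives the third inequality. Suppose that the second fails for all $x<b$. The expected cost of the round is at least $d+F$, and hence at least
\[
\kappa'\big[(b-x)^+-\E(b-Y)^+\big].
\]
This lower bound is trivially valid for $x\ge b$ as well. Along repeated copies of $\rP(b)$ we have $\E|x_t-b|\to0$, since $H$ is finite. Summing over the rounds gives $H(x,b)\ge\kappa'(b-x)$ for all $x<b$, contrary to the definition of $\kappa$. Finally, the second and third inequalities together imply $d>0$.
\end{proof}

The second lemma shows that the way back is expensive, even from a random position.

\begin{lemma}\label{lem:drain}
Let $1\le K<K^*$, $o\in\R$ and $\omega>0$, and let $Y$ be an integrable random variable. There is a fixed finite sequence of rounds, all with zero hitting cost at $o$, on which $\mathcal A$ started from $Y$ has expected cost at least $K\,\E(Y-o)^+-\omega$.
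\end{lemma}

\begin{proof}
Suppose that in one round the algorithm moves from $y$ to $Z$ and pays $C$. Call $K\,\E(y-Z)-\E C$ the \emph{deficit} of the round from $y$. The deficit is at most $K\,\E C$.

\emph{Step 1: two constraints on the round $\rW(a,p,s)$.} Robustness on the one-round instance gives
\begin{equation}\label{eq:F1}
\E C\le\zeta\eps(y-a)^+\qquad\text{for }y\le s.
\end{equation}
In particular, the algorithm almost surely does not move if $y\le a$.

Now let $y\ge p$, and follow the round by $n\ge1/\eps$ copies of $\rP(p)$. A trajectory with first point $z$ pays at least $|y-z|+\eps(z-a)^++|z-p|$. This expression is minimized at $z=p$, so the predictions are optimal. Apply consistency, let $n\to\infty$, and use $H(Z,p)\ge\kappa(p-Z)^+$. We obtain
\begin{equation}\label{eq:F2}
\E C+\kappa\,\E(p-Z)^+\le c\,\big(y-p+\eps(p-a)\big)\qquad\text{for }y\ge p.
\end{equation}

\emph{Step 2: clips and tests.} A \emph{clip at $s$} is the round $\rW(s,s,s)$. By \eqref{eq:F1} and \eqref{eq:F2}, its deficit from any $y$ is at most $Kc(y-s)^+$.

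Since $K<K^*$, the number
\[
\gamma=\eps\left(1-\frac{\delta(K-1+\eps)}{1+\kappa-\eps}\right)
\]
is positive. Choose $M\ge2$ with $\gamma(M-1)\ge K(1+c)+1$. A \emph{test of width $r$ at $s$} is the round $\rW(a,p,s)$ with $p=s-r$ and $a=s-Mr$.

Consider a test from $y\in[p,s]$, and put $\lambda=p-a=(M-1)r$ and $w=\E(p-Z)^+$. We have $|Z-y|\ge(p-Z)^+$ and $(Z-a)^+\ge\lambda-(p-Z)^+$. These give the first inequality below, and \eqref{eq:F2} then gives the second:
\begin{equation}\label{eq:test}
\E C\ge\eps\lambda+(1-\eps)w,\qquad (1+\kappa-\eps)\,w\le\delta\eps\lambda+cr .
\end{equation}
Since $\E(y-Z)\le r+w$, the deficit is at most
\begin{equation}\label{eq:deficit}
Kr+(K-1+\eps)w-\eps\lambda\le K(1+c)r-\gamma\lambda\le-r .
\end{equation}
By \eqref{eq:F1}, the deficit is at most $K\zeta Mr$ from $y\in(a,p)$, and it is zero from $y\le a$. Put $\eta=1/(K\zeta M)$. It follows that the test has nonpositive expected deficit whenever the law $\mu$ of the position is supported on $(-\infty,s]$ and satisfies
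\begin{equation}\label{eq:good}
\mu([s-Mr,s])\le(1+\eta)\,\mu([s-r,s]).
\end{equation}

\emph{Step 3: the sweep.} Choose, in this order, $s_0>o$, $\beta>0$, an integer $J\ge1$ and $g>0$ such that
\[
Kc\,\E(Y-s_0)^+\le\frac\omega3,\qquad Kc\beta(s_0-o)\le\frac\omega3,\qquad (1+\eta)^J\beta\ge1,\qquad KM^Jg\le\frac\omega3 .
\]
Begin with a clip at $s=s_0$. While $s\ge o+M^Jg$, let $\mu$ be the current law of the position, which is supported on $(-\infty,s]$, and append one round as follows.
\begin{itemize}
\item If $\mu([s-g,s])\le\beta$, append a clip at $s-g$ and decrease $s$ by $g$. The expected deficit is at most $Kc\beta g$.
\item Otherwise, \eqref{eq:good} holds for some $r\in\{g,Mg,\dots,M^{J-1}g\}$, since if not, $\mu$ would have mass greater than $(1+\eta)^J\beta\ge1$. Append a test of that width at $s$.
\end{itemize}
The construction uses only the laws of the positions, so it produces a fixed sequence. All of its hitting costs vanish on $(-\infty,o]$.

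The loop contains at most $(s_0-o)/g$ clips. By \eqref{eq:test}, each test has expected cost at least $\beta\eps(M-1)g$. By robustness, every prefix of the sequence has expected cost at most $\zeta\,\E|Y-o|$. Hence the construction terminates, and its total expected deficit is at most $2\omega/3$.

Let $Y'$ be the final position. Almost surely $Y'\le o+M^Jg$, and $Y'=Y$ if $Y\le o$. Thus $Y-Y'\ge(Y-o)^+-M^Jg$. The expected cost is therefore at least
\[
K\,\E(Y-Y')-2\omega/3\ge K\,\E(Y-o)^+-\omega. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}(a)]
Take $x<b$ from Lemma~\ref{lem:push}. Start at $x$, play $\rP(b)$ once, and continue with the sequence of Lemma~\ref{lem:drain} for $o=x$. Staying at $x$ costs $\eps(b-x)\le F+\eps d$, while $\mathcal A$ pays at least $d+F+Kd-\omega$. Let $\omega\to0$ and use $F\le(\kappa'-1)d$. Robustness then gives
\begin{equation}\label{eq:key}
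(\zeta-1)(\kappa'-1)+\zeta\eps\ge1+K .
\end{equation}
Letting $\kappa'\downarrow\kappa$ and $K\uparrow K^*$, and rearranging, we get
\[
\Big(\zeta-1-\frac1\delta\Big)(\kappa-1)\ge2+\frac2\delta-\eps\Big(\zeta+1+\frac1\delta\Big).
\]
For small $\eps$ the right side is positive, and hence so is the first factor on the left. We may therefore replace $\kappa-1$ by its upper bound $\delta$. Letting $\eps\to0$ yields $\zeta\ge1+3/\delta+2/\delta^2$.
\end{proof}

\subsection{The Lower Bound for Deterministic Finite-State Algorithms}

Consider only the states that are reached on some instance with $\Adv<\infty$. For each of them fix one such instance. By translation invariance, it can be made to end with the algorithm at any given point. Using these finitely many instances as prefixes, we see that from every state and every point,
\begin{equation}\label{eq:additive}
\Alg\le c\,\Adv+\mathcal O(1),\qquad \Alg\le\zeta\,\Opt+\mathcal O(1).
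\end{equation}
Here and below, $\mathcal O(1)$ does not depend on the instance. Let $H(r)$ be the least, over the states, of the total cost of infinitely many rounds $\rP(b)$ started from $b-r$. Put $\kappa=\liminf_{r\to\infty}H(r)/r\in[1,c]$, define $K^*$ as before, and fix $\kappa'>\kappa$ and $1\le K<K^*$.

The conclusion of Lemma~\ref{lem:push} holds, in a suitable state, for arbitrarily large $b-x$. Otherwise its second inequality would fail in all states whenever $b-x\ge r_0$, for some $r_0$. Summing up to the first time that $(b-x_t)^+<r_0$ would then give $H(r)\ge\kappa'(r-r_0)$, a contradiction. Since $\eps(b-x)\le(\kappa'-1+\eps)d$, the distance $d$ can be made arbitrarily large as well.

After this round, repeatedly play $\rW(x,y,y)$, where $y$ is the current position, as long as $\lambda=y-x\ge r_1$. To choose $r_1$, take $\kappa_0<\kappa$ so close to $\kappa$ that $\gamma$, computed with $\kappa_0$, is positive. We have $H(r)\ge\kappa_0r-\mathcal O(1)$. So \eqref{eq:test} and the first inequality of \eqref{eq:deficit} hold for width zero, with $\kappa_0$ in place of $\kappa$ and an additive error $\mathcal O(1)$. The deficit is thus at most $\mathcal O(1)-\gamma\lambda$, which is nonpositive if $r_1$ is a large enough constant.

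Each of these rounds costs at least $\eps r_1$, so the process stops by \eqref{eq:additive}. Its total cost is at least $K(d-r_1)$. Hence
\[
\zeta(F+\eps d)+\mathcal O(1)\ge d+F+K(d-r_1).
\]
Dividing by $d$ and letting $d\to\infty$ gives \eqref{eq:key}. The rest of the argument is unchanged, which proves (b). \qed

\subsection{The Matching Upper Bound}

For completeness, we give the argument of \cite{RCMW} in a form that covers unfiltered predictions and infinite costs. Let $x=x_{t-1}$, and let $v$ be the minimizer of $f=f_t$ nearest to $x$. By symmetry assume $v\ge x$. Let $y(\beta)$ be the least $y\in[x,v]$ with $y-x\ge\beta f(y)$, or $v$ if there is none. Put $\underline\beta=\delta/(2+\delta)$ and $\bar\beta=1/\delta$, so that $\underline\beta\le\bar\beta$ for $\delta\le2$. AOBD plays the point $y$ of $[y(\underline\beta),y(\bar\beta)]$ nearest to $p_t$.

Let $A,B>0$ and $f(z)<\infty$. Suppose that $z>y$ implies $y\ge y(A)$, and that $z<y$ implies $y\le y(B)$. With $k=1+1/A$, we claim that
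\[
f(y)+(y-x)+k\big(|y-z|-|x-z|\big)\le\big(1+(1+k)B\big)f(z).
\]
If $z\ge y$, the left side equals $f(y)-(y-x)/A$. This is at most $f(z)$ when $z=y$ or $y=v$. Otherwise $y(A)\le y<v$, and it is at most zero. If $z<y$, then $f(y)\le f(z)$. Moreover, every $u\in[\max\{x,z\},y)$ satisfies $u-x<Bf(u)\le Bf(z)$, so $y-x\le Bf(z)$. The claim follows.

Summing over rounds with the potential $k|x_t-z_t|$ bounds the cost of AOBD by $\max\{k,1+(1+k)B\}$ times the cost of $(z_t)$. For $z_t=p_t$ we may take $(A,B)=(\bar\beta,\underline\beta)$, which gives $1+\delta$. For any trajectory we may take $(A,B)=(\underline\beta,\bar\beta)$, which gives $1+3/\delta+2/\delta^2$ when $\delta\le2$. \qed

\section{Proof of Proposition \ref{prop:memory}}\label{app:memory}

For each level $z\in\R$, the algorithm splits a unit of mass between the two sides of $z$. Let $q_t(z)$ be the mass above $z$, with $q_0(z)=\mathbf 1\{x_0>z\}$. The algorithm plays $x_t=x_0+\int(q_t-q_0)\,dz$.

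In round $t$, let $v$ minimize $f_t$. Put $\theta=|f_t'(z)|$, which is defined for almost every $z$, with $\theta=\infty$ outside the domain of $f_t$. Call the side of $z$ that contains $v$ \emph{cheap} and the other side \emph{expensive}. The mass $u$ on the expensive side is lowered to the least $u'\in[0,u]$ that satisfies
\[
u-u'=\begin{cases}\theta u'/\delta&\text{if $p_t$ is on the cheap side},\\[2pt] \min\{u,\ \theta(1+\delta-u')/(2+\delta)\}&\text{otherwise}.\end{cases}
\]
A solution exists by continuity. If $\theta=\infty$, we set $u'=0$ and $\theta u'=0$. The integrand defining $x_t$ vanishes outside the convex hull of $x_0$ and the minimizers used so far.

Charge the level $(u-u')+\theta u'$. Clearly $|x_t-x_{t-1}|\le\int(u-u')\,dz$. If $x_t\ge v$, then $x_t-v\le\int_{z>v}u'\,dz$. Since $0\le u'\le1$ and $\theta$ is nondecreasing on $(v,\infty)$, this gives $f_t(x_t)-f_t(v)\le\int\theta u'\,dz$. The case $x_t<v$ is symmetric. So the algorithm pays at most $f_t(v)$ plus the integral of the charges.

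Any comparison trajectory pays exactly $f_t(v)$ plus an integral over levels: $1$ for crossing the level, and $\theta$ for being on its expensive side. It therefore suffices to compare the costs at a single level. In each round we let the comparison trajectory move first.

\emph{Consistency.} Take as potential $1+\delta$ times the mass on the side opposite the prediction. A crossing by the prediction raises it by at most $1+\delta$. In the first case of the update, the charge plus the change in potential is zero. In the second case it is $\theta u'+(2+\delta)(u-u')\le(1+\delta)\theta$.

\emph{Robustness.} Take as potential $4\ln\frac{1+\delta}{\delta+y}$, where $y$ is the mass on the side of the optimal trajectory. A crossing raises it by at most $4\ln(1+1/\delta)\le4/\delta$. If the optimum is on the cheap side, the potential falls by at least $4(u-u')/(1+\delta-u')$. This covers the charge, which in the two cases of the update equals
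\[
(1+\delta)(u-u')\qquad\text{and}\qquad\frac{(1+\delta)(1+u')(u-u')}{1+\delta-u'}.
\]
If the optimum is on the expensive side, it pays $\theta$. In both cases the potential rises by at most $4(u-u')/(\delta+u')\le4\theta/\delta$, and the charge is at most $2\theta/\delta$. \qed

\section{Proof of Theorem \ref{thm:tripod}}\label{app:tripod}

Set $s=u=0$ when $D=0$. Given $x_{t-1}$, the expected movement is at most
\begin{equation}\label{eq:move}
\ell+2s+u,
\end{equation}
because for $D>0$ it equals $\ell+\big((b+u)a+(a-u)b\big)/D$. Note also that $s\le\min\{a,b\}$.

\subsection{Proof of Consistency Bound}

We may assume $\Adv<\infty$. Define
\[
A=2+\tau,\qquad g(z)=1+A\ln\max\{1,z/\alpha\},\qquad \psi(z)=z\,g(z),\qquad G=1+A(L+1).
\]
On $[0,1]$ we have $1\le g\le G$, and $\psi$ is $G$-Lipschitz. Since $1+G\le3(L+2)$, we have $\eps(1+G)\le\tau$. Let $z_t$ be the unconditional probability that $x_t=v_t$. We use the potential
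\[
\Psi_t=\|p_t-v_t\|\,\psi(z_t),\qquad\Psi_0=0 .
\]
Fix a round, and write $z=z_{t-1}$, $D'=\|p_{t-1}-v_{t-1}\|$ and $\Delta=\|p_t-p_{t-1}\|$. We claim that
\begin{equation}\label{eq:pot}
\E\|x_t-x_{t-1}\|+\Psi_t\le\Psi_{t-1}+(A+G)\Delta+(1+A+G)h .
\end{equation}
If $D=0$, the left side is at most $zD'+\Delta\le\Psi_{t-1}+\Delta$. So assume $D>0$.

The previous position is $v_{t-1}$ with probability $z$, and $p_{t-1}$ otherwise. We mark the quantities in these two cases by the subscripts $V$ and $P$. Then
\begin{equation}\label{eq:legs}
\ell_V+b_V\le D'+\Delta,\qquad\ell_P+b_P=\Delta,\qquad Dz_t=zb_V+(1-z)b_P+\E u .
\end{equation}
Put $y=zb_V/D\le z$. The main estimate is
\begin{equation}\label{eq:entropy}
D\psi(y)=zb_V\,g(y)\le zb_V\,g(z)-Azs_V+Ah .
\end{equation}
If $y\ge\alpha$, it follows from $g(z)-g(y)=A\ln(D/b_V)\ge Aa_V/D$. If $y<\alpha$, it follows from $g(y)\le g(z)$ and $zs_V\le zb_V<\alpha D\le h$.

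By \eqref{eq:legs} and the Lipschitz bound,
\[
\Psi_t\le D\psi(y)+G\big((1-z)b_P+\E u\big).
\]
Since $u\le\eps s+h$, we also have $2s+(1+G)u\le As+(1+G)h$. Combine these two facts with \eqref{eq:move} and \eqref{eq:entropy}. The terms in $s_V$ cancel, and $s_P\le b_P$, so
\begin{align*}
\E\|x_t-x_{t-1}\|+\Psi_t
&\le z\big(\ell_V+b_V\,g(z)\big)+(1-z)\big(\ell_P+(A+G)b_P\big)+(1+A+G)h\\
&\le z\,g(z)(D'+\Delta)+(1-z)(A+G)\Delta+(1+A+G)h .
\end{align*}
This proves \eqref{eq:pot}. Both $h$ and the hitting cost of the algorithm are at most $f_t(p_t)$. Summing over the rounds gives $\Alg\le(2+A+G)\Adv$, and $2+A+G=(2+\tau)(L+2)+3$. \qed

\subsection{Proof of Robustness Bound}

Condition on $x_{t-1}=x$. We have $\E\|x_t-v\|=a-u$ and $\eps s\le u$. The expected hitting cost is at most $f(v)+u$, because either $u\ge h$, or $u=a$ and the algorithm surely plays $v$. By \eqref{eq:move}, the expected cost of the round is at most
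\[
f(v)+\ell+(2+2/\eps)u\le f(v)+(2+2/\eps)\big(\|x-v\|-\E\|x_t-v\|\big).
\]
Now use $\|x_{t-1}-v_t\|\le\|x_{t-1}-v_{t-1}\|+\|v_t-v_{t-1}\|$ and sum over the rounds. This gives $\Alg\le(2+2/\eps)\Rob$. Since $2+2/\eps\le7(L+2)/\tau$, the bound follows from \eqref{eq:rob}. \qed

\section{Proof of Theorem \ref{thm:log}}\label{app:log}

First let $X=\R$, and let $\mathcal A$ be translation-invariant and $\zeta$-robust. For $a,b>0$, let $\pi(a,b)$ be the probability that it moves from $x$ to the prediction in the round $\rT(x-a,x+b)$. We derive two families of inequalities for $\pi$.

\emph{A runaway prediction.} Let $0<r_0<\dots<r_n$. Start at $r_0$ and play $\rT(0,r_1),\dots,\rT(0,r_n)$. Then $\Opt\le r_0$, while following all the predictions costs at least $r_n-r_0$. Hence
\begin{equation}\label{eq:runp}
r_n\prod_{k=1}^n\pi(r_{k-1},r_k-r_{k-1})\le(\zeta+1)\,r_0 .
\end{equation}

\emph{A runaway minimizer.} Let $0<D_0<\dots<D_n$ satisfy $\alpha D_k\le2(D_k-D_{k-1})$ for $1\le k\le n$. Start at $-D_0$ and play $\rT(-D_1,0),\dots,\rT(-D_n,0),\rT(0,0)$. The predictions cost $D_0+\alpha\sum_{k=1}^nD_k$. They are optimal, because a trajectory that last differs from them in round $j$ pays at least $2D_j-D_0+\alpha\sum_{k>j}D_k$. If the algorithm follows the first $j$ minimizers, it moves at least $2D_j-D_0$. So consistency gives
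\begin{equation}\label{eq:runv}
c\Big(D_0+\alpha\sum_{k=1}^nD_k\Big)\ge D_0+2\sum_{k=1}^n(D_k-D_{k-1})\prod_{j=1}^k\big(1-\pi(D_j-D_{j-1},D_{j-1})\big).
\end{equation}
Suppose that $\pi(a,b)\le a/(a+b)$ for all pairs appearing in \eqref{eq:runv}. Then the $k$th product is at least $D_0/D_k$, and therefore
\begin{equation}\label{eq:clean}
c\Big(1+\alpha\sum_{k=1}^n\frac{D_k}{D_0}\Big)\ge1+2\sum_{k=1}^n\Big(1-\frac{D_{k-1}}{D_k}\Big).
\end{equation}

\begin{proof}[Proof of (a)]
Apply \eqref{eq:runp} to a geometric sequence with ratio $(a+b)/a$. By scale invariance every factor equals $\pi(a,b)$. Letting $n\to\infty$ gives $\pi(a,b)\le a/(a+b)$.

Now take $D_k=(1+1/L)^k$ and $n=\lfloor L(L-2\ln L)\rfloor$. This sequence is admissible for small $\alpha$. We have $D_n\le1/(\alpha L^2)$, so $\alpha\sum_kD_k\le2/L$. By \eqref{eq:clean},
\[
c\ge\frac{1+2n/(L+1)}{1+2/L}=2L-4\ln L-\mathcal O(1). \qedhere
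\]
\end{proof}

\begin{proof}[Proof of (b)]
We use \eqref{eq:runp} and \eqref{eq:runv} only for integer sequences. For a positive integer $r$, let $U(r)$ be the supremum of the left side of \eqref{eq:runp} over all integer sequences with $r_0=r$ and $n\ge0$. Then
\[
r\le U(r)\le(\zeta+1)r,\qquad U(a)\ge\pi(a,b)\,U(a+b).
\]
Given $\eta>0$, choose $a$ with $U(a)/a\le(1+\eta)\inf_rU(r)/r$. For this $a$ and all integers $b\ge1$, we get $\pi(a,b)\le(1+\eta)a/(a+b)$.

Take $D_k=(k+1)a$ and $n=\lfloor(\alpha L)^{-1/2}\rfloor$, which is admissible for small $\alpha$. Divide \eqref{eq:runv} by $a$ and let $\eta\to0$. This gives \eqref{eq:clean} with $D_k/D_0=k+1$. For $n\ge3$ we have $\alpha\sum_{k=1}^n(k+1)\le\alpha n^2\le1/L$, so
\[
c\ge\frac{1+2\sum_{k=1}^n1/(k+1)}{1+1/L}=L-\ln L-\mathcal O(1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
We find long paths in $\ell_1$ on which $\mathcal A$ is almost translation-invariant. Let $(e_i)$ be the standard basis and fix an integer $Q\ge2$. To indices $i_0<i_1<\cdots$ associate the points
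\[
P_k=\tfrac12\big(e_{i_k}+e_{i_{k+1}}+\dots+e_{i_{k+Q-1}}\big).
\]
They satisfy $\|P_j-P_k\|_1=|j-k|$ whenever $|j-k|\le Q$.

For positive integers $a,b$ with $a+b\le Q$, color each set of $Q+a+b$ indices as follows. Form its points $P_k$, take the probability that $\mathcal A$ moves from $P_a$ to $P_{a+b}$ in the round $\rT(P_0,P_{a+b})$, and round it down to a multiple of $1/Q$. These are finitely many finite colorings. By Ramsey's theorem, there is a set of $2Q$ indices on which each of them is constant, say with value $\pi_Q(a,b)$.

The points $P_0,\dots,P_Q$ of this set form an isometric copy of $\{0,\dots,Q\}$. For every $k\le Q-a-b$, the probability of moving from $P_{k+a}$ to $P_{k+a+b}$ in $\rT(P_k,P_{k+a+b})$ is within $1/Q$ of $\pi_Q(a,b)$.

Pass to a subsequence along which $\pi_Q$ converges pointwise to some $\pi$. Each integer case of \eqref{eq:runp} or \eqref{eq:runv} comes from one finite instance. After a shift, this instance fits in the copy for all large $Q$, and its finite-cost trajectories stay in the copy. The inequality is continuous in the finitely many probabilities involved. Hence $\pi$ satisfies both families, and the proof of (b) applies.
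\end{proof}

\section{Proof of Theorem \ref{thm:states}}\label{app:states}

\subsection{Proof of the Upper Bound}

In state $\mathsf V$ we have $x_{t-1}=v_{t-1}$, and in a counter state we have $x_{t-1}=p_{t-1}$. By \eqref{eq:tripod}, the cost of round $t$ plus $\|x_t-p_t\|-\|x_{t-1}-p_t\|$ equals $f_t(p_t)$ if the algorithm plays $p_t$, and $f_t(v_t)+2a$ if it plays $v_t$. Summing and applying the triangle inequality gives the first bound below. The second follows in the same way, with $p$ and $v$ exchanged:
\begin{equation}\label{eq:charges}
\Alg\le\Adv+\E\sum_{\text{rounds playing }v}2a,\qquad
\Alg\le\Rob+\E\sum_{\text{rounds playing }p}(2b+h).
\end{equation}
We call the summands \emph{charges}.

\emph{Consistency.} Assume $\Adv<\infty$. We first bound the probability that a countdown ends in round $t$. In every round, whatever the state, draw $N_t$ independently from the law prescribed for $x_{t-1}=p_{t-1}$. This law depends only on the instance. Condition on all the $N_t$, and put $S_t=N_1+\dots+N_t$.

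A countdown that starts in round $i$ with value $U$ has \emph{deadline} $S_i+U$. It ends in the round $t$ for which $S_{t-1}<S_i+U\le S_t$. The values $S_i$ at successive starts differ by at least $k$. So for any integer $n$, at most one start has $n-S_i\in\{k,\dots,2k-1\}$. Given such a start, its deadline equals $n$ with probability $1/k$. Thus each integer is a deadline with probability at most $1/k$, and
\begin{equation}\label{eq:end}
\Pr(\text{a countdown ends in round }t)\le\E N_t/k .
\end{equation}

Put $w=2/k$ and $\Delta=\|p_t-p_{t-1}\|$. Take the potential $w\|x_t-p_t\|$ in state $\mathsf V$, and zero in the other states. From state $\mathsf V$, the expected sum of the charge and the new potential is
\[
(1-\rho)(2a+wD)\le w(b+h).
\]
This is clear if $\rho=1$ or $a=0$. Otherwise it follows from $(1-\rho)(D+h)=b+h-ka$. The right side is at most the old potential plus $w(\Delta+h)$.

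From a counter state, the sum of the charge and the new potential is zero unless the countdown ends. In that case it equals $(2+w)a+wb\le4a+w\Delta$. By \eqref{eq:end}, the term $4a$ contributes at most $16(b+h)/k\le16(\Delta+h)/k$ in expectation.

Altogether, the expected charge plus the expected change in potential is at most $18(\Delta+h)/k$. By \eqref{eq:charges}, $\Alg\le(1+18/k)\Adv$.

\emph{Robustness.} Take the potential $2^j\|x_t-v_t\|$ in state $j$, and zero in state $\mathsf V$. If $a=0$ or $h=\infty$, the round ends in state $\mathsf V$ and has no charge. Otherwise, from state $j$, the expected sum of the charge and the new potential is at most
\[
\E\big[2^{j-N}\big](D+b+h)=2^je^{-2(b+h)/a}(a+2b+h)\le2^ja .
\]
This is at most the old potential plus $2^j\|v_t-v_{t-1}\|$. From state $\mathsf V$, the same sum is at most
\[
\rho\,4^k(D+h)\le(k+1)4^ka\le(k+1)4^k\|v_t-v_{t-1}\|.
\]
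By \eqref{eq:charges}, $\Alg\le(1+(k+1)4^k)\Rob$. Now apply \eqref{eq:rob}. \qed

\subsection{Proof of the Lower Bound}

Let the algorithm be $\zeta$-robust. Start at $x_0=1$ and play $\rT(0,2^t)$ in round $t$. Let $\xi$ be the first round in which the algorithm plays $0$. We bound $\E\xi$ from both sides.

\emph{Robustness gives $\E\xi\le2m$.} Up to and including round $\xi$, the algorithm begins each round at the midpoint of the minimizer and the prediction. By invariance, one substochastic matrix $M$ describes all such rounds: $M_{ij}$ is the probability of playing the prediction and entering state $j$, given state $i$. With $\mu$ the initial law of the state,
\[
\Pr(\xi>n)=\mu M^n\mathbf 1 .
\]
Delete the states $i$ for which $(\mu M^n)_i=0$ for all $n$.

Since $\Opt\le1$, robustness gives $(2^n-1)\Pr(\xi>n)\le\zeta$. Every entry of $M^n$ is therefore $\mathcal O(2^{-n})$, so every eigenvalue $\lambda_i$ of $M$ has modulus at most $1/2$. The matrix $\Gamma=\sum_{n\ge0}M^n$ counts expected visits, so $\Gamma_{ij}\le\Gamma_{jj}$. Hence
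\[
\E\xi=\mu\Gamma\mathbf 1\le\operatorname{tr}\Gamma=\sum_i\frac1{1-\lambda_i}\le2m .
\]

\emph{Consistency gives $\E\xi\ge1/(4\delta)$.} Fix $n\ge1$ and put $y=2^{n-1}$. After the first $n-1$ rounds, play $\rT(y-B,y+B)$ and then $\rT(y+B,y+B)$, where $B$ is large. If the algorithm has followed the predictions so far, it is again at the midpoint. So it plays $y-B$ with probability at least $\Pr(\xi=n)$.

Up to terms that are bounded as $B\to\infty$, playing $y-B$ costs $3B$ in total. Playing $y+B$ costs $(1+2\alpha)B$, as do the predictions. Strong consistency therefore gives
\[
(2-2\alpha)\Pr(\xi=n)\le\delta(1+2\alpha).
\]
Since $\alpha\le1/2$, we get $\Pr(\xi=n)\le2\delta$ for every $n$. Consequently,
\[
\E\xi=\sum_{n\ge0}\Pr(\xi>n)\ge\sum_{n\ge0}(1-2\delta n)^+\ge\frac1{4\delta}.
\]
The two bounds together give $m\ge1/(8\delta)$. \qed

\end{document}
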